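# A RANK THEOREM FOR CONFLICTS OF THREE OR MORE OBJECTIVES IN SEMISTRICTLY QUASICONCAVE VECTOR MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m$ continuous semistrictly quasiconcave functions be maximized over a convex body in $\mathbb R^n$. We prove that almost every efficient solution either is already efficient for one or two of the objectives, or lies in the relative interior of a convex set of dimension at least $n-m+1$ on which all the objectives are constant. No differentiability is assumed. Consequently, if $m\le n$ and one objective is strictly quasiconcave, then the efficient set has Lebesgue measure zero outside the solution sets of the subproblems with at most two objectives. This exception cannot be removed, and for $3\le m\le n$ the null set can have Hausdorff dimension $n$.

*Mathematics Subject Classification.* 90C29, 90C26, 26B25, 28A75.

*Key words and phrases.* Vector optimization, semistrictly quasiconcave function, efficient solution set, Lebesgue measure, rank theorem, length–area method.

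## 1. Introduction

Much is known about the topology of the solution sets of quasiconcave vector maximization problems on compact convex sets. For continuous semistrictly quasiconcave objectives the efficient set is connected [3]. If at least one objective is strictly quasiconcave, it is arcwise connected, as shown by Huy [11], and even contractible, as shown by Benoist [4]. Under the same hypothesis it is homeomorphic to the efficient frontier [11, Lemma 3.2]. For $m$ objectives the frontier has Hausdorff dimension at most $m-1$ [2].

These results support the usual picture of the efficient set as a thin, $(m-1)$-dimensional part of the feasible region $X\subset\mathbb R^n$. For smooth problems this picture has been justified under convexity and nondegeneracy assumptions (see [15], [9]). But a homeomorphism says nothing about size, and for the problems of [4] and [11] the results above do not even tell whether a random feasible point is dominated. The standard tools do not settle this question. The gradient of a strictly quasiconcave function may vanish almost everywhere, and the objectives cannot in general be made concave by changes of scale (cf. [12]).

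In this paper we show that the question reduces to subproblems with at most two objectives. Suppose that the objectives are continuous and semistrictly quasiconcave, and remove from the efficient set the solutions of these subproblems. At almost every remaining point, the set of solutions with the same outcome is flat and has exactly the dimension predicted by the normals to the level sets, which is at least $n-m+1$ (Theorem 4.2). Under the hypothesis of [11], and for $m\le n$, the remaining set therefore has measure zero (Corollary 4.1).

This also adds to what is known about the number of objectives needed to certify efficiency. By Helly's theorem, $n+1$ objectives suffice for weak efficiency (see [16], [7]). We show that, if all objectives are strictly quasiconcave, the least number needed at almost every efficient point is either $2$ or $n+1$, and never anything in between (Corollary 4.2).

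The proof compares two parallel slices of $X$. If both consist mostly of efficient points, then three or more families of level sets force the correspondence between the slices to be close to a homothety, down to the scale at which inefficient points appear. We then use a length–area estimate of the kind used to prove absolute continuity of quasiconformal maps [8], [10]. As in that theory, the argument needs slices of dimension at least two, which here means at least three objectives.

Section 2 collects definitions and facts about normals. Section 3 contains the comparison of slices. The rank theorem and its consequences are proved in Section 4. Section 5 gives two examples which delimit the results.

## 2. Preliminaries

For $u,v\in\mathbb R^m$ we write $u\le v$ if $u_i\le v_i$ for all $i$, and $u\ll v$ if $u_i<v_i$ for all $i$. Lebesgue measure is denoted by $\operatorname{vol}$, and the words "null" and "almost every" refer to it. Balls are closed.

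We study the problem

$$(P)\qquad\begin{cases}\text{Maximize}& F(x)=(f_1(x),\dots,f_m(x))\\ \text{subject to}& x\in X,\end{cases}$$

where $m,n\ge2$ and $X\subset\mathbb R^n$ is a compact convex set with nonempty interior.

**Definition 2.1.** A function $f$ on $X$ is *quasiconcave* if $f(z)\ge\min\{f(x),f(y)\}$ whenever $x\neq y$ and $z$ lies in the open segment $(x,y)$. It is *semistrictly quasiconcave* if, in addition, this inequality is strict when $f(x)\ne f(y)$. It is *strictly quasiconcave* if the inequality is always strict.

Throughout the paper, **all the $f_i$ are continuous and semistrictly quasiconcave.**

**Definition 2.2.** A point $x\in X$ is *efficient* if $y\in X$ and $F(x)\le F(y)$ imply $F(x)=F(y)$. It is *weakly efficient* if no $y\in X$ satisfies $F(x)\ll F(y)$. These points form the sets $E(P)$ and $E^w(P)$.

For a nonempty $I\subset\{1,\dots,m\}$, let $(P_I)$ be the problem of maximizing $F_I=(f_i)_{i\in I}$ over $X$. Put

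$$E_2(P)=\bigcup_{1\le|I|\le2}E(P_I).$$

**Lemma 2.1.** (See [11].) *If $m=2$ and $f_1$ is strictly quasiconcave, then $E(P)$ is an arc or a point.*

Indeed, $E(P)$ is a retract of $X$ by [11, Theorem 4.1], so it is compact and connected. By [11, Lemma 3.2], $F$ is injective on $E(P)$, and hence so is $f_1$.

**Definition 2.3.** Let $U_i$ be the open set of points of $\operatorname{int}X$ which do not maximize $f_i$. For $x\in U_i$, let $N_i(x)$ be the set of unit vectors $p$ such that

$$\langle p,y-x\rangle\ge0\quad\text{for all }y\in X\text{ with }f_i(y)>f_i(x).$$

This set is nonempty by the separation theorem. A point $x\in\bigcap_iU_i$ is *regular* if each $N_i(x)$ has a single element, which we denote by $\nu_i(x)$.

Normals of this kind were studied by Borde and Crouzeix [5], and Lemma 2.3 below is a geometric counterpart of Crouzeix's differentiability theorem [6]. We include the short proofs.

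**Lemma 2.2.**

(i) *Let $x\in U_i$, $p\in N_i(x)$ and $y\in X$. If $f_i(y)\ge f_i(x)$, then $\langle p,y-x\rangle\ge0$. If $f_i(y)>f_i(x)$, then $\langle p,y-x\rangle>0$.*

(ii) *The graph of $N_i$ is closed in $U_i\times\mathbb R^n$. In particular, $\nu_i$ is continuous on the set of regular points.*

(iii) *Let $x_0$ be regular and $\varepsilon>0$. For all $x,y$ in some neighborhood of $x_0$,*

$$\langle\nu_i(x_0),y-x\rangle>\varepsilon\|y-x\|\quad\Longrightarrow\quad f_i(y)>f_i(x).$$

*Proof.* (i) If $f_i(y)=f_i(x)$, then $f_i>f_i(x)$ on the open segment from $y$ to a maximizer of $f_i$, and the first assertion follows by passing to the limit. If $f_i(y)>f_i(x)$, then for small $s,t>0$ the point $(1-t)y+t(x-sp)$ lies in $X$ and has value greater than $f_i(x)$. Hence $(1-t)\langle p,y-x\rangle\ge ts>0$.

(ii) This follows from the continuity of $f_i$.

(iii) By (ii), every $p\in N_i(y)$ is within $\varepsilon$ of $\nu_i(x_0)$ when $y$ is near $x_0$. The hypothesis then gives $\langle p,x-y\rangle<0$, so $f_i(x)<f_i(y)$ by (i). □

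**Lemma 2.3.** *The regular points form a Borel set, which contains almost every point of $X\setminus E_2(P)$.*

*Proof.* For $e\in\mathbb Q^n\setminus\{0\}$, let $S_{i,e}$ be the set of $x\in U_i$ for which there are $p,q\in N_i(x)$ with $\langle p,e\rangle>0>\langle q,e\rangle$. By Lemma 2.2(ii), it is a countable union of compact sets. The regular points are exactly the points of $\bigcap_iU_i$ which lie in no $S_{i,e}$.

Suppose that $x$ and $y$ are distinct points of $S_{i,e}$ with $y-x$ parallel to $e$ and $f_i(y)\ge f_i(x)$. Then one of the two normals at $x$ violates Lemma 2.2(i). So each line parallel to $e$ meets $S_{i,e}$ at most once, and $S_{i,e}$ is null by Fubini's theorem. Finally, $\partial X$ is null and $E_2(P)$ contains the maximizers of every $f_i$. □

**Definition 2.4.** A *conflict* at a regular point $x$ is a set $I$ of indices which is minimal with the property $0\in\operatorname{conv}\{\nu_i(x):i\in I\}$.

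By minimality, the normals in a conflict satisfy only one linear relation up to a factor, and its coefficients are positive. So they span a space of dimension $|I|-1$, and $2\le|I|\le n+1$. For a regular point $x$ and any nonempty $I$, put

$$L_I(x)=\{\nu_i(x):i\in I\}^\perp,\qquad \Phi_I(x)=\{y\in X:F_I(y)\ge F_I(x)\}.$$

The set $\Phi_I(x)$ is convex.

**Lemma 2.4.** *Let $x$ be regular.*

(i) *If $x\in E^w(P_I)$, then $I$ contains a conflict at $x$.*

(ii) *If $\sum_{i\in I}\lambda_i\nu_i(x)=0$ with all $\lambda_i>0$, then $\Phi_I(x)\subset x+L_I(x)$ and $F_I$ is constant on $\Phi_I(x)$. In particular, $x\in E(P_I)$.*

*Proof.* (i) Otherwise some vector $e$ has $\langle\nu_i(x),e\rangle>0$ for all $i\in I$. Then Lemma 2.2(iii) gives $F_I(x)\ll F_I(x+te)$ for small $t>0$.

(ii) For $y\in\Phi_I(x)$, the numbers $\langle\nu_i(x),y-x\rangle$, $i\in I$, are nonnegative and their weighted sum is zero. So they all vanish, and Lemma 2.2(i) gives $F_I(y)=F_I(x)$. □

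## 3. Comparison of two slices

In this section $d\ge2$, and $\nu_0,\dots,\nu_d$ are fixed unit vectors which span $\mathbb R^d$ and satisfy

$$\sum_i\lambda_i\nu_i=0,\qquad\lambda_i>0,\qquad\sum_i\lambda_i=1.$$

Any $d$ of them are linearly independent. Numbers $c_0,\dots,c_d$ are of the form $c_i=\langle\nu_i,y\rangle$ exactly when $\sum_i\lambda_ic_i=0$. Let $B$ be the unit ball of $\mathbb R^d$, and put

$$\beta=\min_{\|z\|=1}\max_i\langle\nu_i,z\rangle\in(0,1],\qquad\kappa=\frac1{5\sqrt d},\qquad\eta=\frac{\beta\kappa}4.$$

A *homothety* is a map $z\mapsto\alpha z+b$ with $\alpha>0$.

**Definition 3.1.** A continuous map $g=(g_0,\dots,g_d):2B\to\mathbb R^{d+1}$ is *$\varepsilon$-flat* if, for all $i$ and all $y,z\in 2B$,

$$\langle\nu_i,y-z\rangle>\varepsilon\|y-z\|\quad\Longrightarrow\quad g_i(y)>g_i(z).$$

Given two such maps $g$ and $h$, a homothety $H$ *matches $g$ with $h$ on a set $S$ with error $\rho$* if

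$$h_i\big(H(z-\rho\nu_i)\big)\le g_i(z)\le h_i\big(H(z+\rho\nu_i)\big)\quad\text{for all }z\in S\text{ and all }i.$$

**Lemma 3.1.** *Let $g$ be $\varepsilon$-flat with $\varepsilon\le\beta/2$, and let $s,t\ge0$. If $g_i(a-s\nu_i)\le g_i(b+t\nu_i)$ for all $i$, then $\|a-b\|\le4(s+t)/\beta$.*

*Proof.* By flatness, $\langle\nu_i,a-b\rangle-(s+t)\le\varepsilon(\|a-b\|+s+t)$ for every $i$. Taking the maximum over $i$, we get $(\beta-\varepsilon)\|a-b\|\le(1+\varepsilon)(s+t)$. □

The next lemma says that a matching can be improved as long as each map has undominated points in every small ball.

**Lemma 3.2.** *There is $\varepsilon\in(0,\beta/2]$, depending only on the $\nu_i$, with the following property. Let $g$ and $h$ be $\varepsilon$-flat, and let the identity match $g$ with $h$ on $B$ with error $\eta$. Suppose that every ball of radius $\varepsilon$ in $2B$ contains*

(a) *a point $z$ such that $g(z)\ll h(y)$ for no $y\in2B$, and*

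(b) *a point $y$ such that $h(y)\ll g(z)$ for no $z\in2B$.*

*Then some homothety $H(z)=\alpha z+b$ with $|\alpha-1|+\|b\|\le1/20$ matches $g$ with $h$ on $\frac34B$ with error $\eta/2$.*

*Proof.* Suppose that there are counterexamples $g^k,h^k$ with $\varepsilon_k\to0$. The functions $t\mapsto g_i^k(t\nu_i)$ and $t\mapsto h_i^k(t\nu_i)$ are continuous and strictly increasing. By the matching hypothesis, the equation

$$h_i^k\big(\psi_i^k(t)\nu_i\big)=g_i^k(t\nu_i),\qquad|t|\le1,$$

defines an increasing function $\psi_i^k$ with $|\psi_i^k(t)-t|\le\eta$. By Helly's selection theorem, we may assume that $\psi_i^k$ converges pointwise to a nondecreasing function $\psi_i$, for each $i$.

We shall use the following observation.

$(*)$ *Let $z_k\to z\in\operatorname{int}B$, let $y_k\to y$ in $2B$, and let $\psi_i$ be continuous at $\langle\nu_i,z\rangle$. If the number $\langle\nu_i,y\rangle-\psi_i(\langle\nu_i,z\rangle)$ is not zero, then $h_i^k(y_k)-g_i^k(z_k)$ has the same sign for large $k$.*

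Suppose that the number is positive. Choose $t\in(\langle\nu_i,z\rangle,1)$ with $\psi_i(t)<\langle\nu_i,y\rangle$. Since $\varepsilon_k\to0$, flatness gives

$$g_i^k(z_k)<g_i^k(t\nu_i)=h_i^k\big(\psi_i^k(t)\nu_i\big)<h_i^k(y_k)$$

for large $k$. The negative case is symmetric. This proves $(*)$.

We claim that

$$\sum_i\lambda_i\psi_i(\langle\nu_i,z\rangle)=0\quad\text{for almost every }z\in B.\tag{3.1}$$

For almost every $z\in\operatorname{int}B$, each $\psi_i$ is continuous at $\langle\nu_i,z\rangle$. Fix such a $z$ and let $s$ be the left side of (3.1), so that $|s|\le\eta$. There is a point $y$ with

$$\langle\nu_i,y\rangle=\psi_i(\langle\nu_i,z\rangle)-s\quad\text{for all }i.$$

We have $\|y-z\|\le2\eta/\beta<1$, so $y\in\operatorname{int}2B$. If $s<0$, choose points $z_k\to z$ as in (a). Then $(*)$ gives $g^k(z_k)\ll h^k(y)$ for large $k$, a contradiction. If $s>0$, choose $y_k\to y$ as in (b). Then $(*)$ gives $h^k(y_k)\ll g^k(z)$, again a contradiction. This proves (3.1).

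Equation (3.1) is of Pexider type, and we solve it by differentiation. In the sense of distributions on $\operatorname{int}B$, the gradient of $\psi_i(\langle\nu_i,\cdot\rangle)$ is $D_i\nu_i$, where the distribution $D_i$ has zero derivative along $\nu_i^\perp$. By (3.1), $\sum_i\lambda_iD_i\nu_i=0$. The linear relation among the $\nu_i$ is unique up to a factor, so $D_0=\dots=D_d$. Since $d\ge2$, the hyperplanes $\nu_0^\perp$ and $\nu_1^\perp$ span $\mathbb R^d$. Hence this common distribution is a constant $\alpha$.

By monotonicity, $\psi_i(t)=\alpha t+c_i$ everywhere on $(-1,1)$, and (3.1) gives $\sum_i\lambda_ic_i=0$. So there is $b\in\mathbb R^d$ such that $H(z)=\alpha z+b$ satisfies

$$\psi_i(\langle\nu_i,z\rangle)=\langle\nu_i,H(z)\rangle\quad\text{for all }z\in\operatorname{int}B\text{ and all }i.$$

It follows that $\|H(z)-z\|\le\eta/\beta$ on $B$, and therefore $|\alpha-1|+\|b\|\le\eta/\beta\le1/20$.

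By assumption, for each $k$ one of the matching inequalities for $H$ with error $\eta/2$ fails at some $z_k\in\frac34B$. Pass to a subsequence along which $z_k$ converges and the same inequality fails. Then $(*)$, applied to $y_k=H(z_k\pm\frac\eta2\nu_i)$, gives a contradiction. □

From now on $\varepsilon$ is the number given by Lemma 3.2.

**Lemma 3.3.** *There is $c>0$, depending only on the $\nu_i$, with the following property. Let $g$ and $h$ be $\varepsilon$-flat, and let the identity match $g$ with $h$ on $B$ with error $\eta$. Let $A,A'\subset2B$ be compact sets such that*

(a) *there are no $z\in A$ and $y\in2B$ with $g(z)\le h(y)$;*

(b) *there are no $y\in A'$ and $z\in2B$ with $h(y)\ll g(z)$.*

*Then $\operatorname{vol}(2B\setminus A)+\operatorname{vol}(2B\setminus A')\ge c$.*

*Proof. Step 1: a partition.* Let $Q_0$ be a cube of diameter $1$ centered at the origin. For a dyadic subcube $Q$, let $x_Q$ be its center and $r_Q$ its diameter. Put $T_Q(z)=x_Q+r_Qz$, $B_Q=T_Q(B)$ and $2B_Q=T_Q(2B)$. If $Q'$ is one of the $2^d$ children of $Q$, then

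$$B_{Q'}\subset T_Q(\tfrac34B),\qquad2B_{Q'}\subset T_Q(\tfrac54B).\tag{3.2}$$

To certain cubes $Q$ we attach a homothety $H_Q$ which matches $g$ with $h$ on $B_Q$ with error $\eta r_Q$ and satisfies $H_Q(2B_Q)\subset2B$. We write $s_Q$ for the diameter of $H_Q(Q)$. We begin with the identity for $Q_0$.

Suppose that $H_Q$ has been defined. We stop at $Q$ in either of two cases:

- *Type 1:* $2B_Q$ contains a ball of radius $\varepsilon r_Q$ disjoint from $A$.
- *Type 2:* $H_Q(2B_Q)$ contains a ball of radius $\varepsilon s_Q$ disjoint from $A'$.

Otherwise Lemma 3.2 applies to $g\circ T_Q$ and $h\circ H_Q\circ T_Q$, and gives a homothety $H$. To each child $Q'$ we attach

$$H_{Q'}=H_Q\circ T_Q\circ H\circ T_Q^{-1}.$$

By (3.2), this has the required matching property, and

$$H_{Q'}(2B_{Q'})\subset H_Q(2B_Q),\qquad s_{Q'}\le\tfrac34s_Q.$$

Suppose that there is an infinite decreasing chain of cubes at which we do not stop. Their balls $2B_Q$ meet $A$ and shrink to a point $z\in A$. The balls $H_Q(2B_Q)$ shrink to a point $y\in2B$. The matching inequalities and continuity give $g(z)=h(y)$, contrary to (a). So, by König's lemma, the process is finite. The cubes at which we stop form a finite partition $\mathcal Q$ of $Q_0$.

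*Step 2: touching cubes have nearby images.* Let $Q$ and $R$ be any two cubes with attached homotheties, and let $z\in Q\cap R$. For every $i$,

$$h_i\big(H_Q(z)-\eta s_Q\nu_i\big)\le g_i(z)\le h_i\big(H_R(z)+\eta s_R\nu_i\big).$$

Lemma 3.1 gives

$$\|H_Q(z)-H_R(z)\|\le\kappa(s_Q+s_R).\tag{3.3}$$

*Step 3: the cores of the images are disjoint.* Let $\frac12Q$ be the cube concentric with $Q$ and of half its size. Suppose that $Q,R\in\mathcal Q$ are distinct, and that $H_Q(a)=H_R(b)$ with $a\in\frac12Q$ and $b\in\frac12R$. For every $i$,

$$g_i(a-\eta r_Q\nu_i)\le h_i(H_Q(a))=h_i(H_R(b))\le g_i(b+\eta r_R\nu_i).$$

So $\|a-b\|\le\kappa(r_Q+r_R)$ by Lemma 3.1. But $Q$ and $R$ do not overlap, so $\|a-b\|\ge(r_Q+r_R)/(4\sqrt d)$, a contradiction. Thus the cubes $H_Q(\frac12Q)$, $Q\in\mathcal Q$, are disjoint subsets of $2B$. Writing $C$ for constants which depend only on the $\nu_i$, we have

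$$\sum_{Q\in\mathcal Q}r_Q^d=1,\qquad\sum_{Q\in\mathcal Q}s_Q^d\le C.\tag{3.4}$$

A cube of type 1 lies in a ball in which $2B\setminus A$ has density at least $(\varepsilon/2)^d$. For $Q$ of type 2, the same holds for $H_Q(\frac12Q)$ and $2B\setminus A'$. The weak type inequality for the Hardy–Littlewood maximal function therefore gives

$$\sum_{\text{type 1}}r_Q^d\le C\operatorname{vol}(2B\setminus A),\qquad\sum_{\text{type 2}}s_Q^d\le C\operatorname{vol}(2B\setminus A').\tag{3.5}$$

*Step 4: length and area.* Consider a segment which crosses $Q_0$ parallel to a fixed edge and lies in no hyperplane containing a facet of a cube of $\mathcal Q$. Its length is $1/\sqrt d=5\kappa$. Let it pass through the cubes $Q_1,\dots,Q_N\in\mathcal Q$ in this order.

The image under $H_{Q_l}$ of its part in $Q_l$ has length at most $s_{Q_l}$. Apply (3.3) to each consecutive pair of cubes, and at the two endpoints to the pairs $Q_0,Q_1$ and $Q_0,Q_N$. The triangle inequality gives

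$$5\kappa\le2\kappa+(1+2\kappa)\sum_{l=1}^Ns_{Q_l},$$

so $\sum_{l=1}^Ns_{Q_l}\ge2\kappa$. Averaging over these segments, we obtain

$$\sum_{Q\in\mathcal Q}r_Q^{d-1}s_Q\ge2\kappa.$$

Now apply Hölder's inequality separately to the cubes of each type. By (3.4) and (3.5),

$$2\kappa\le C\operatorname{vol}(2B\setminus A)^{(d-1)/d}+C\operatorname{vol}(2B\setminus A')^{1/d}.$$

Both exponents are positive because $d\ge2$, and the lemma follows. □

## 4. The rank theorem and the measure of the solution sets

We return to problem $(P)$ and first treat a single conflict.

**Theorem 4.1.** *Almost every regular point $x$ has the following property: for every conflict $I$ at $x$ with $|I|\ge3$, the map $F_I$ is constant on a neighborhood of $x$ in the affine space $x+L_I(x)$, whose dimension is $n-|I|+1$.*

*Proof.* Fix $I$ with $|I|=d+1\ge3$. There is nothing to prove if $d=n$, so let $d<n$. Let $G$ be the set of regular points at which $I$ is a conflict. It is a Borel set by Lemmas 2.2(ii) and 2.3.

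For a unit vector $w$, put

$$C_w=\{z\ne0:\langle w,z\rangle\ge\|z\|/2\},$$

$$Z_w=\big\{x\in G:\ \operatorname{dist}(w,L_I(x))<\tfrac1{10},\quad\Phi_I(x)\cap(x+C_w)=\emptyset\big\}.$$

The set $Z_w$ is Borel, since the points $x\in X$ for which some $y\in X\cap(x+C_w)$ satisfies $F_I(y)\ge F_I(x)$ form a countable union of compact sets.

Suppose that the conclusion fails for $I$ at $x\in G$. By Lemma 2.4(ii), $x$ is not an interior point of the convex set $\Phi_I(x)$ relative to $x+L_I(x)$. So there is a unit vector $w'\in L_I(x)$ with $\langle w',y-x\rangle\le0$ for all $y\in\Phi_I(x)$. Then $x\in Z_w$ whenever $\|w-w'\|<1/10$. Since the sphere has a countable dense subset, it suffices to prove that every $Z_w$ is null.

Suppose that some $Z_w$ contains a compact set $Z$ of positive measure, and let $x_0\in Z$ be a density point of $Z$. Put $\nu_i=\nu_i(x_0)$ for $i\in I$, and $L=L_I(x_0)$. Identify $L^\perp$ with $\mathbb R^d$, and let $B,\eta,\varepsilon,c$ be as in Section 3. For $\rho>0$ and $a\in L$, define

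$$A_a=\{z\in2B:x_0+\rho(a+z)\in Z\}.$$

By Fubini's theorem and the choice of $x_0$,

$$\int_{a\in L,\ \|a\|\le1}\operatorname{vol}(2B\setminus A_a)\,da\longrightarrow0\quad\text{as }\rho\to0.$$

Let $v$ be the orthogonal projection of $w$ onto $L$. For every sufficiently small $\rho$ we can choose $a,a'\in L$ with $\|a\|<\eta/20$, $\|a'-\eta v\|<\eta/20$ and

$$\operatorname{vol}(2B\setminus A_a)+\operatorname{vol}(2B\setminus A_{a'})<c.\tag{4.1}$$

The vector $e=a'-a\in L$ satisfies $\|e-\eta w\|\le\eta/5$. For $z\in2B$, put

$$g(z)=F_I\big(x_0+\rho(a+z)\big),\qquad h(z)=F_I\big(x_0+\rho(a'+z)\big).$$

We check the hypotheses of Lemma 3.3 for small $\rho$, with $A=A_a$ and $A'=A_{a'}$.

By Lemma 2.2(iii), $g$ and $h$ are $\varepsilon$-flat. The vectors $\eta\nu_i\pm e$ have length less than $2\eta$ and inner product $\eta$ with $\nu_i$. Since $\varepsilon\le1/2$, the same lemma gives

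$$h_i(z-\eta\nu_i)<g_i(z)<h_i(z+\eta\nu_i)\quad\text{for }z\in B.$$

So the identity matches $g$ with $h$ on $B$ with error $\eta$. Condition (b) holds because $Z\subset E(P_I)$, by Lemma 2.4(ii).

To check (a), suppose that $z\in A_a$, $y\in2B$ and $g(z)\le h(y)$. Put $x=x_0+\rho(a+z)\in Z$ and $u=e+y-z$. Then $x+\rho u\in\Phi_I(x)$, so $u\in L_I(x)$. As $\|u\|\le5$,

$$\langle\nu_i,y-z\rangle=\langle\nu_i-\nu_i(x),u\rangle\le5\|\nu_i-\nu_i(x)\|\quad\text{for }i\in I.$$

By Lemma 2.2(ii), the right side tends to zero uniformly as $\rho\to0$. So $\|y-z\|\le\eta/10$ once $\rho$ is small enough. Then $\|u-\eta w\|\le3\eta/10$, which implies $u\in C_w$. This contradicts $x\in Z_w$, so (a) holds.

Lemma 3.3 now contradicts (4.1). □

Our main result combines all the conflicts at an efficient point.

**Theorem 4.2.** *Almost every $x\in E(P)\setminus E_2(P)$ is regular and has the following properties. The set $\{y\in X:F(y)=F(x)\}$ is convex, contains $x$ in its relative interior, and has dimension*

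$$n-\operatorname{rank}\{\nu_1(x),\dots,\nu_m(x)\}\ \ge\ n-m+1.$$

*Moreover, $\sum_{i=1}^m\mu_i\nu_i(x)=0$ for some positive numbers $\mu_i$.*

*Proof.* By Lemma 2.3, we may assume that $x$ is regular and has the property in Theorem 4.1. By Lemma 2.4, there is a conflict at $x$, and every conflict has at least three elements.

Let $J$ be the union of all conflicts at $x$. Adding their linear relations, we obtain

$$\sum_{i\in J}\mu_i\nu_i(x)=0,\qquad\mu_i>0.\tag{4.2}$$

By Theorem 4.1, $F_J$ is constant near $x$ on $x+L_J(x)$.

Suppose that $J\ne\{1,\dots,m\}$. If some $e\in L_J(x)$ had $\langle\nu_j(x),e\rangle>0$ for every $j\notin J$, then $x+te$ would dominate $x$ for small $t>0$, by Lemma 2.2(iii). So no such $e$ exists. By Gordan's theorem, some convex combination of the $\nu_j(x)$, $j\notin J$, lies in the span of the $\nu_i(x)$, $i\in J$.

Adding a large multiple of (4.2), we get a linear relation among the normals whose coefficients are nonnegative and whose support is not contained in $J$. But the cone of nonnegative relations is generated by its extreme rays, and their supports are conflicts. This contradicts the definition of $J$.

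Thus $J=\{1,\dots,m\}$. By Lemma 2.4(ii), the set in the theorem is $\Phi_J(x)$ and lies in $x+L_J(x)$. We have seen that it contains a neighborhood of $x$ in that space. Finally, (4.2) shows that the rank is at most $m-1$. □

The first corollary concerns the class of problems studied in [4] and [11].

**Corollary 4.1.** *Suppose that at least one $f_i$ is strictly quasiconcave.*

(i) *If $m\le n$, then $E(P)\setminus E_2(P)$ is null.*

(ii) *For any $m$, almost every point of $E(P)\setminus E_2(P)$ is an interior point of $E(P)$.*

*Proof.* Let $x$ be a point with the properties in Theorem 4.2. A strictly quasiconcave function is constant on no segment, so the normals at $x$ have rank $n$. This forces $m\ge n+1$ and proves (i).

The normals span $\mathbb R^n$ and satisfy a relation with positive coefficients. So no $z\neq0$ has a nonnegative inner product with all of them. By Lemma 2.2(ii), the same is true of any vectors $p_i\in N_i(x')$ when $x'$ is near $x$. By Lemma 2.2(i), $F(y)\ge F(x')$ then implies $y=x'$. This proves (ii). □

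**Corollary 4.2.** *Suppose that all the $f_i$ are strictly quasiconcave. Then $E_2(P)$ is a subset of $E(P)$ and is a union of at most $m(m-1)/2$ arcs or points. Moreover:*

(i) *For almost every $x\in E(P)$, the least size of a set $I$ with $x\in E(P_I)$ is $2$ or $n+1$.*

(ii) *The boundary of $E(P)$ is null outside $E_2(P)$.*

(iii) *If $m\le n$, then $\operatorname{vol}E(P)=\operatorname{vol}E_2(P)$. Hence $E(P)$ is null if and only if every bicriteria subproblem has a null efficient set.*

*Proof.* If $y\ne x$ and $F_I(y)\ge F_I(x)$, then $F_I(x)\ll F_I\big(\frac{x+y}2\big)$. Hence $E^w(P_I)=E(P_I)\subset E(P_{I'})$ whenever $I\subset I'$, and all these sets are closed. The first assertion now follows from Lemma 2.1, and (ii) and (iii) follow from Corollary 4.1.

Each $f_i$ has a single maximizer, so the least size is $2$ at all but finitely many points of $E_2(P)$. At almost every point of $E(P)\setminus E_2(P)$, Theorem 4.1 excludes conflicts of sizes $3,\dots,n$. By Lemma 2.4, the least size at such a point is $n+1$. □

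**Corollary 4.3.** *If $m\le n$ and at most two of the $f_i$ fail to be strictly quasiconcave, then $E^w(P)\setminus E_2(P)$ is null.*

*Proof.* At a regular point of this set, Lemma 2.4 gives a conflict $I$ with $3\le|I|\le n$. It contains a strictly quasiconcave objective, so the property in Theorem 4.1 fails there. □

The number two in Corollary 4.3 cannot be increased. For the objectives $x_1$, $x_2$, $-x_1-x_2$ and $-\|x\|^2$ on the unit ball of $\mathbb R^4$, every point is weakly efficient, while $E_2(P)$ is null.

## 5. Two examples, and the case $m=2$

This section is not used in the preceding proofs. Its purpose is to show that Corollary 4.1(i) cannot be improved to a bound on the Hausdorff dimension, and that $E_2(P)$ must be excluded. Both examples use the following lemma.

**Lemma 5.1.** *Let $K\subset\mathbb R^n$ be nonempty and compact. Let $t:K\to\mathbb R$ and $p:K\to\mathbb R^n$ be continuous, and suppose that $\langle p(x),y-x\rangle>0$ for all distinct $x,y\in K$ with $t(y)\ge t(x)$. Then $t$ extends to a continuous strictly quasiconcave function $f$ on $\mathbb R^n$ such that*

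$$x\in K,\quad z\ne x,\quad f(z)\ge f(x)\quad\Longrightarrow\quad\langle p(x),z-x\rangle>0.\tag{5.1}$$

*Proof.* By compactness, there is a nondecreasing function $\mu:(0,\infty)\to(0,1]$ with $\langle p(x),y-x\rangle\ge\mu(\|y-x\|)$ for the pairs in the hypothesis. Put $\theta(r)=c\int_0^rs\mu(s)\,ds$, with $c>0$ so small that $\theta(r)<\mu(r)$ for $0<r\le\operatorname{diam}K$. The functions

$$q_x(z)=\langle p(x),z-x\rangle-\theta(\|z-x\|),\qquad x\in K,$$

are strictly concave. The compact set

$$\Gamma=\{(q_x(y),\,t(y)-t(x)):x,y\in K\}$$

meets the quadrant $\{(a,b):a\le0\le b\}$ only at the origin. So the nondecreasing function

$$\varphi(s)=\max\big(\{-1\}\cup\{b:(a,b)\in\Gamma,\ a\le s\}\big)$$

is negative for $s<0$ and tends to $\varphi(0)=0$ as $s\downarrow0$. Define

$$\psi(s)=s+\int_1^2\varphi(\tau s)\,d\tau\quad(s\ge0),\qquad\psi(s)=\frac{|s|}{1+|s|}\int_0^1\varphi(\tau s)\,d\tau\quad(s<0).$$

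Then $\psi$ is continuous and strictly increasing, $\psi(0)=0$ and $\psi\ge\varphi$. Put

$$f(z)=\min_{x\in K}\big[t(x)+\psi(q_x(z))\big].$$

This function is continuous. It is strictly quasiconcave because the minimum is attained. It equals $t$ on $K$ because $\psi\ge\varphi$. Finally, $f(z)\ge t(x)$ implies $q_x(z)\ge0$, which gives (5.1). □

**Example 5.1.** *For $3\le m\le n$ there are continuous strictly quasiconcave objectives for which $E(P)\setminus E_2(P)$ has Hausdorff dimension $n$.*

Let $S\subset\mathbb R^{m-1}$ be a simplex with vertices $a_1,\dots,a_m$. There is a continuous map $\gamma:S\to\mathbb R^{n-m+1}$ whose graph $K$ has Hausdorff dimension $n$; indeed, such maps are prevalent [1]. After a homothety, $K\subset X$. The part of $K$ over $\partial S$ has dimension at most $n-1$, so the part over $\operatorname{int}S$ has dimension $n$.

For $x=(u,\gamma(u))$, put $t_i(x)=-\|u-a_i\|^2$ and $p_i(x)=(a_i-u,0)$. If $\|u'-a_i\|\le\|u-a_i\|$, then $\langle a_i-u,u'-u\rangle\ge\frac12\|u'-u\|^2$. So Lemma 5.1 applies and gives objectives $f_1,\dots,f_m$.

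A convex combination of the $p_i(x)$ vanishes, so every $x\in K$ is efficient by (5.1). Now let $u\in\operatorname{int}S$, and let $I$ be a proper nonempty set of indices. The point $u'$ of $\operatorname{conv}\{a_i:i\in I\}$ nearest to $u$ is strictly closer than $u$ to each $a_i$, $i\in I$. Hence $(u,\gamma(u))\notin E(P_I)$.

The second example is of the same kind as Nikodym's linearly accessible set [14] and Katok's example of a set of full measure which meets each leaf of a foliation at most once [13].

**Example 5.2.** *There are two continuous strictly quasiconcave objectives whose efficient set has positive measure.*

Write points as $(u,v)\in\mathbb R^{n-1}\times\mathbb R$. A *cell* is a set

$$\{(u,v):u\in S,\ \ell(u)\le v\le\ell(u)+g(u)\},$$

where $S$ is an $(n-1)$-simplex, $\ell$ and $g$ are affine, and $g>0$ on $S$. Its *pencil* is the segment $[\ell,\ell+g]$ in the space of affine functions, on which we fix a norm.

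Starting from one cell in $X$, we construct finite ordered generations of disjoint cells and numbers $\rho_k>0$ with the following property.

$(**)$ *If an affine function is within $\rho_k$ of the pencil of a cell of generation $k$, then the earlier cells of that generation lie strictly below its graph, and the later cells lie strictly above it.*

Consider a cell of generation $k\ge0$, and put $\delta=1/(k+n+1)$. Write $g=g_1+\dots+g_n$, where $g_j$ is a positive multiple of the barycentric coordinate $\tau_j$ of $S$. For a large integer $M$, cut the cell from bottom to top into $nM$ wedges, with thicknesses $g_1/M,\dots,g_n/M$ repeated $M$ times.

In a wedge of thickness $g_j/M$, keep only the part over $\{\tau_j\ge\delta\}$, and in each vertical segment keep the middle portion of relative length $1-\delta^2$. These pieces are the children of the cell. Order the new generation first by parents, and then from bottom to top.

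The graph of a function in a child's pencil stays inside its wedge over all of $S$. It therefore strictly separates the earlier siblings from the later ones. For large $M$, each child's pencil has diameter at most $\rho_k$ and lies within $\rho_k/2$ of the parent's pencil. By compactness, $(**)$ holds in generation $k+1$ with some $\rho_{k+1}\le\rho_k/2$.

Let $K$ be the set of points which lie in a cell of every generation. We have

$$\int_{S\cap\{\tau_j<\delta\}}\tau_j\le(n-1)\delta^2\operatorname{vol}S=n(n-1)\delta^2\int_S\tau_j.$$

So each step removes at most the fraction $n^2\delta^2<1$ of the volume. These fractions have a finite sum, and hence $\operatorname{vol}K>0$. On the other hand, each step shrinks the bases by the factor $1-\delta$, and the product of these factors is zero. The pencils stay bounded and their diameters tend to zero. So the diameters of the cells tend to zero.

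For $x\in K$, the closed $\rho_k$-neighborhoods of the pencils of the cells containing $x$ are nested and shrink to one affine function $\ell_x$. It depends continuously on $x$, and its graph passes through $x$. Let $a_k(x)$ be the position of the cell containing $x$ among the $M_k$ cells of generation $k$, and put

$$t(x)=\sum_k2^{-k}\frac{a_k(x)}{M_k},\qquad p(x)=(-\nabla\ell_x,1).$$

Both maps are continuous, and $t$ is injective. By $(**)$, $\langle p(x),y-x\rangle$ has the sign of $t(y)-t(x)$ for all $x,y\in K$.

Apply Lemma 5.1 to $(t,p)$ and to $(-t,-p)$ to obtain $f_1$ and $f_2$. By (5.1), no point $z\ne x$ is at least as good as $x\in K$ in both objectives. Thus $K\subset E(P)$. This inclusion remains true when further objectives are added, so $E_2(P)$ cannot be omitted from Corollary 4.1(i) for any $2\le m\le n$.
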